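# When is pure noise a stock market anomaly? A gain-loss threshold for prospect spanning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an anomaly with zero alpha can improve the opportunity set of prospect investors, that is, expected utility maximisers with S-shaped utility. The factors are elliptical and can be levered freely, and the residual of the anomaly is independent of them. We treat a class of factor distributions that includes the normal, logistic and Laplace laws, and the Student laws with at least two degrees of freedom. In this class, zero alpha implies prospect spanning for every symmetric residual if and only if the expected gain of the tangency portfolio is at least twice its expected loss. Under normality, the critical Sharpe ratio is 0.276 per period. Above the threshold, long positions in right-skewed residuals are spanned as well. Below it, a fair coin toss expands the opportunity set, although only for investors who are not loss averse. No threshold covers all left-skewed residuals.

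## 1 Introduction

Empirical asset pricing judges a trading strategy by its alpha. A zero intercept in the regression on traded factors means that the strategy leaves the Mean-Variance frontier unchanged (Huberman and Kandel (1987), Gibbons, Ross and Shanken (1989)). If the residual is also independent of the factors, it is pure noise, and no risk averter wants it (Ross (1978)). That argument rests on Jensen's inequality. It does not apply to the investors of Kahneman and Tversky (1979), who seek risk in the domain of losses.

Arvanitis, Scaillet and Topaloglou (2020), henceforth AST, propose a criterion suited to such investors. A factor model prospect-spans an anomaly if adding the anomaly helps no investor with S-shaped utility. When spanning fails, they regard the anomaly as genuine for prospect investors. This raises a placebo question which, to our knowledge, has not been studied: when would pure noise count as a genuine anomaly? An investor who wants more risk can get it either by adding noise or by levering the factors. Leverage earns a premium, while noise changes the shape of the return distribution. We determine how large the premium must be for leverage to be the better choice for every prospect investor.

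Our first contribution is a sharp answer. Let $X$ be the excess return of the tangency portfolio of elliptical factors, and let
$$\Omega=\mathbb E X^+/\,\mathbb E X^-$$
be its gain-loss ratio (Bernardo and Ledoit (2000), Keating and Shadwick (2002)). We assume free leverage, independent residuals, and a shape condition on the factor density. Then zero alpha guarantees spanning for all symmetric residuals if and only if $\Omega\ge 2$. The constant is the same for normal, logistic, Laplace, hyperbolic and Student factors, the last with $\nu\ge2$ degrees of freedom. Above the threshold, the nonparametric hypothesis of prospect spanning reduces to the classical linear restriction on alpha. Below it, we exhibit an investor who strictly prefers a fair coin toss to every factor portfolio.

Our second contribution is to delimit this result. Left-skewed noise can defeat any gain-loss ratio, and the constant 2 fails for Student factors with $\nu$ close to one. In the long-only setting of AST, the same analysis separates three spanning criteria that they treat as equivalent.

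The closest earlier work concerns fund separation. Levy and Levy (2004) compare the prospect and Mean-Variance efficient sets. Levy, De Giorgi and Hens (2012) and Pirvu and Schulze (2012) obtain two-fund separation for prospect investors when all assets are jointly normal or elliptical. Framstad (2026) allows non-elliptical components and all increasing utilities, at the cost of one more fund per component. Ingersoll (2016) shows that separation under prospect theory needs very restrictive conditions. As we recall it, his positive result outside the elliptical case combines symmetric unimodal risks with a strong form of loss aversion. Our theorem needs no additional fund, no loss aversion and no unimodality of the residual, and its condition on the premium is necessary as well as sufficient.

Barberis and Huang (2008) add an independent, positively skewed security to a normal market. Its appeal there comes from probability weighting, which we, like AST, do not consider. Ratios of gains to losses govern the demand for a single risky asset in Bernard and Ghossoub (2010) and He and Zhou (2011). Pomatto, Strack and Tamuz (2020) create dominance by adding noise to both of two gambles, whereas we add it to one and lever the other.

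The paper is organised as follows. Section 2 sets up the model and states the threshold theorem. Section 3 converts the threshold into Sharpe ratios. Section 4 examines its scope, and Section 5 concludes. Appendix A proves the main results and Appendix B the remaining ones. References to statements of AST are to their April 2020 version, which we have not compared with the journal version.

## 2 Prospect Spanning in a Factor Model

### 2.1 Dominance and Spanning

Returns are measured in excess of the riskless rate, which is the reference point. We write $u^\pm=\max(\pm u,0)$ and $\mathbb E[Y;B]=\mathbb E[Y1_B]$. Let $V$ be the set of continuous nondecreasing functions $v$ with $v(0)=0$ that are convex on $\mathbb R_-$ and concave on $\mathbb R_+$. For an integrable return $Y$ and $t\ge0$, put
$$g_Y(t)=\mathbb E\min(Y^+,t),\qquad l_Y(t)=\mathbb E\min(Y^-,t).$$

**Definition 1.** $Y'$ *prospect-dominates* $Y$, written $Y'\succcurlyeq_P Y$, iff $g_{Y'}\ge g_Y$ and $l_{Y'}\le l_Y$.

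This is the relation of Levy and Wiener (1998) and of Definition 1 in AST. Every $v\in V$ is a mixture of ramp functions:
$$v(u)=\int_0^\infty\big[\min(u^+,t_1(\lambda))-\min(u^-,t_2(\lambda))\big]\,d\lambda. \tag{1}$$
Here $t_1(\lambda),t_2(\lambda)\in[0,\infty]$ are the lengths of the positive and negative parts of the set $\{v'>\lambda\}$. Hence $Y'\succcurlyeq_P Y$ iff $\mathbb Ev(Y')\ge\mathbb Ev(Y)$ for all $v\in V$.

**Definition 2.** Let $\mathbb K\subseteq\mathbb L$ be sets of portfolio returns. $\mathbb K$ *spans* $\mathbb L$ iff
$$\sup_{Y\in\mathbb L}\mathbb Ev(Y)=\sup_{Y\in\mathbb K}\mathbb Ev(Y)\quad\text{for all }v\in V.$$
$\mathbb K$ *spans $\mathbb L$ by dominance* iff each element of $\mathbb L$ is prospect-dominated by some element of $\mathbb K$.

The first notion is the utility criterion of Lemma 4 in AST, and it is our meaning of prospect spanning. The second is their Definition 2, and it implies the first. We compare the two in Section 4.2.

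### 2.2 Factors and Residuals

**Assumption 3.** The vector $R$ of factor returns has mean $\bar R\neq0$. For a positive definite $\Sigma$, every $\beta'R$ has the law of $\beta'\bar R+(\beta'\Sigma\beta)^{1/2}Z$. The variable $Z$ is integrable, with a continuous even density $f$ that is strictly decreasing on $\mathbb R_+$. The vector of anomaly returns is
$$A=\alpha+BR+\varepsilon,$$
where $\varepsilon$ is integrable, centred and independent of $R$.

Let $\mathbb H$ be a cone, containing $0$, of admissible positions in the anomalies. The leading cases are the whole space and the nonnegative orthant. We compare
$$\mathbb K=\{\beta'R:\ \beta\text{ arbitrary}\},\qquad \mathbb L=\{\beta'R+\eta'A:\ \beta\text{ arbitrary},\ \eta\in\mathbb H\}.$$
Put $\mu=(\bar R'\Sigma^{-1}\bar R)^{1/2}$. The tangency return $X=\bar R'\Sigma^{-1}R/\mu$ has the law of $\mu+Z$. With $m=\mathbb EX^-$, its gain-loss ratio is $\Omega=1+\mu/m$. Thus $\Omega\ge2$ means $\mu\ge m$.

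We call a centred variable $e$ *not left-skewed* if $\mathbb E[e;|e|\le t]\le0$ for all $t\geq 0$. Symmetric variables qualify. So do fair two-point bets that are won with probability at most one half.

**Assumption 4.** For every $\eta\in\mathbb H$, the residual $\eta'\varepsilon$ is not left-skewed.

This holds for every $\mathbb H$ if $\varepsilon$ and $-\varepsilon$ have the same law. The residuals may be discrete, multimodal or mutually dependent, and they need not have a variance.

Let $Q$ be the upper quantile function of $Z$, so that $\mathbb P(Z>Q(u))=u$.

**Assumption 5.**

(a) For each $b>0$, the ratio $\tau_b(w)/w$ is nonincreasing in $w>0$, where
$$\tau_b(w)=\frac{f(w-b)-f(w+b)}{f(w-b)+f(w+b)}.$$

(b) Either $f$ is log-concave, or $f(Q(u))/[u(1-u)]^{3/2}$ is nonincreasing on $(0,1/2]$.

The function $\tau_b(w)$ is the conditional mean of a fair random sign $s$ given $Z+bs=w$. The second alternative in (b) says that $Z$ has tails no heavier than the Student law with two degrees of freedom, in the order of van Zwet (1964).

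**Lemma 6.** *Assumption 5 holds in each of the following cases.*

1. *$f=e^{-\phi}$, where $\phi$ is even and continuous, and $\phi'$ is positive and concave on $(0,\infty)$.*
2. *$Z$ is Student with $\nu\ge2$ degrees of freedom.*

The first case covers the normal, logistic, Laplace and symmetric hyperbolic laws. It also covers the densities proportional to $\exp(-|x|^r)$ with $1\le r\le2$.

### 2.3 A Sharp Threshold

**Theorem 7.** *Suppose that Assumption 3 holds.*

1. *Let $\Omega\ge2$, and let Assumptions 4 and 5 hold. Then $\mathbb K$ spans $\mathbb L$ iff $\eta'\alpha\le0$ for all $\eta\in\mathbb H$. For a single anomaly whose residual takes two values, the same condition characterises spanning by dominance.*

2. *Let $\Omega<2$. Take a single anomaly with $\alpha=0$ and $\varepsilon=\pm1$ with equal probabilities, and let $1\in\mathbb H$. Then $\mathbb K$ does not span $\mathbb L$. More precisely, put $\pi_0=\mathbb P(0<X<2\mu)$ and*
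$$v^\star(u)=\min(u^+,1)-\pi_0(\Omega-1)\,u^-.$$
*Then*
$$\mathbb Ev^\star(\varepsilon)-\sup_{Y\in\mathbb K}\mathbb Ev^\star(Y)=\frac{\pi_0}{2}\,(2-\Omega)>0. \tag{2}$$

*Consequently, under Assumption 5, zero alpha implies spanning for every symmetric residual iff $\Omega\ge2$.*

The constant does not depend on $f$ for the following reason. Lever $X$ until its expected loss equals that of the coin, namely $1/2$. If $\Omega=2$, the levered return is symmetric about $1/2$. Its gain capped at $1$ then has mean exactly $1/2$, as for the coin. The substance of the theorem is that no other admissible residual, alone or combined with the factors, calls for a larger premium.

Part 2 does not depend on discreteness. Since $v^\star$ is 1-Lipschitz, spanning also fails whenever the $L^1$ distance from $\alpha+\varepsilon$ to the coin is less than the right side of (2). This includes anomalies with smooth densities, and long-only anomalies with strictly negative alpha.

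Part 1 rests on an explicit replacement of noise by leverage.

**Proposition 8.** *Suppose that Assumptions 3 and 5 hold and that $\Omega\ge2$. Let $\sigma\ge0$, and let $e$ be centred, not left-skewed and independent of $X$. Then there is an integrable $C\ge0$, independent of $X$, such that*
$$CX\succcurlyeq_P\sigma X+e.$$
*If $e$ takes two values, we can take the constant $C=\mathbb E(\sigma X+e)^-/m$. If $e$ is symmetric and $|e|\le\bar e$, we can take $C\le\sigma+\bar e/(2m)$.*

The randomisation is only a device of proof, since some value of $C$ serves a given investor at least as well as the lottery does.

We prove Proposition 8 through the conjugate functions
$$G_Y(q)=\max_{t\ge0}\,[g_Y(t)-qt],\qquad H_Y(q)=\max_{t\ge0}\,[l_Y(t)-qt],\qquad 0<q\le1.$$
Up to reflection, these are the absolute Lorenz curves of gains and losses (see Ogryczak and Ruszczyński (2002)). They are positively homogeneous in $Y$, so leverage acts on them linearly. Let $\xi_p$ be the fair bet, independent of $X$, that pays $1-p$ with probability $p$ and $-p$ otherwise.

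**Lemma 9.** *Under Assumption 3, let $Y=X+a\xi_p$ with $a\ge0$ and $0<p\le1/2$, and let $0<q\le1$.*

1. *Under Assumption 5(a), $H_Y(q)/\mathbb EY^-\ge H_X(q)/m$.*
2. *Under Assumption 5(b) and $\Omega\ge2$, $G_Y(q)/\mathbb EY^-\le G_X(q)/m$.*

Per unit of expected loss, the bet makes losses more even, which a risk seeker dislikes. It also fails to raise the Lorenz curve of gains. Only the second statement uses the threshold.

## 3 Numerical Values

The ratio $\Omega$ is strictly increasing in $\mu$, and it equals 2 at the root of $\mathbb E(Z-\mu)^+=\mu$. Table 1 reports this root and the corresponding Sharpe ratio. We write $\varphi$ and $\Phi$ for the standard normal density and cdf.

**Table 1: Critical Sharpe ratios**

| Law of $Z$ | $\mathbb E(Z-\mu)^+$ | Root $\mu$ | Sharpe ratio |
|---|---|---|---|
| Normal | $\varphi(\mu)-\mu\Phi(-\mu)$ | 0.2760 | 0.276 |
| Logistic | $\log(1+e^{-\mu})$ | 0.4812 | 0.265 |
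| Laplace | $e^{-\mu}/2$ | 0.3517 | 0.249 |
| Student, $\nu=4$ | $\frac{\mu^2+2}{2\sqrt{\mu^2+4}}-\frac\mu2$ | 0.3483 | 0.246 |
| Student, $\nu=3$, unit variance | $\frac{1+\mu\arctan\mu}{\pi}-\frac\mu2$ | 0.2225 | 0.223 |

With monthly returns, the normal threshold corresponds to an annualised Sharpe ratio of 0.96. The answer to the placebo question therefore depends on the evaluation period, much as the equity premium does in Benartzi and Thaler (1995). Take i.i.d. normal factor returns with an annual maximal Sharpe ratio of 0.4. Every independent symmetric noise is then spanned at horizons above $12(0.276/0.4)^2\approx5.7$ months. At any shorter horizon, some such noise is not spanned.

## 4 Scope of the Threshold

### 4.1 Loss Aversion, Skewness and Tails

Following Wakker and Tversky (1993) and Baucells and Heukamp (2006), we call $v\in V$ *loss averse* if $v'(-u)\ge v'(u)$ for almost all $u>0$.

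**Proposition 10.** *Suppose that Assumption 3 holds.*

1. *If Assumption 4 holds and $\eta'\alpha\le0$ on $\mathbb H$, no loss averse investor gains from the anomalies, whatever the value of $\Omega$.*
2. *Let $\gamma\ge1$ and $v(u)=\min(u^+,1)-\gamma\min(u^-,1)$. This investor strictly prefers the fair bet $\xi_p/(1-p)$ to every factor portfolio whenever $p>(\gamma+\mathbb P(X>0))/(\gamma+1)$.*
3. *Let $Z$ be Student with $\nu>1$ sufficiently close to $1$, and let $\Omega=2$. Then a zero-alpha anomaly with a symmetric two-point residual is not spanned.*

Part 1 is a peakedness argument in the spirit of Birnbaum (1948) and Ingersoll (2016), and we include it only for interpretation. It shows that the threshold is set by investors without loss aversion, whom prospect dominance does include. This is relevant to the journal version of AST, whose abstract reports that the anomalies found to be genuine involve an absence of loss aversion. Part 2 shows that some restriction on left skewness is needed. Part 3 shows that some restriction on the factor tails is needed.

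### 4.2 Long-Only Portfolios and the Spanning Functional

AST work on a simplex of portfolio weights and base their test on a functional $\rho$. In our notation,
$$\rho=\sup_{Y\in\mathbb L}\ \sup_{t\ge0}\ \max\Big\{\inf_{Y'\in\mathbb K}\big[l_{Y'}(t)-l_Y(t)\big],\ \inf_{Y'\in\mathbb K}\big[g_Y(t)-g_{Y'}(t)\big]\Big\}.$$
Spanning by dominance implies spanning, and spanning implies $\rho=0$.

Take three base assets: cash, a levered tangency fund $\bar cX$, and an independent noise $\varepsilon$. In this subsection, $\mathbb L$ is their simplex and $\mathbb K=\{cX:0\le c\le\bar c\}$.

**Proposition 11.** *Suppose that Assumptions 3 and 5 hold.*

1. *Let $\Omega\ge2$ and $\bar c\ge1/(2m)$, and let $\varepsilon$ be symmetric with $|\varepsilon|\le1$. Then $\mathbb K$ spans $\mathbb L$. If moreover $0<\mathbb P(\varepsilon<0)<\mathbb P(X<0)$, then $\mathbb K$ does not span $\mathbb L$ by dominance.*
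2. *Let $\Omega<2$ and $\bar c\ge1/(2\,\mathbb E[X;0<X<\mu])$, and let $\varepsilon=\pm1$ with equal probabilities. Then $\rho=0$, but $\mathbb K$ does not span $\mathbb L$.*

Thus the threshold persists for bounded symmetric noise when enough leverage is available. The proposition also shows that both implications above are strict, although $\mathbb K$ is compact and convex. The converse implications asserted in Lemmata 3 and 4 of AST therefore need further hypotheses. A true value $\rho>0$ does refute spanning, but $\rho=0$ does not establish it.

## 5 Conclusions

For elliptical factors that satisfy Assumption 5 and can be levered freely, one number decides whether independent symmetric noise can be an anomaly for prospect investors. If the tangency portfolio has a gain-loss ratio of at least two, prospect spanning is equivalent to the classical restriction on alpha. If it does not, a failure of spanning may reflect nothing more than the shape of a fair bet.

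The threshold is a worst case over residuals, and narrower classes of residuals may admit lower ones. We have not determined those, nor the exact threshold for a given degree of left skewness.

## APPENDIX A: Proofs of the Main Results

### A.1 Notation and Preliminary Facts

Put
$$S(x)=\mathbb P(Z>x),\qquad J=-Q'=1/f(Q),\qquad K(q)=\int_0^qQ=\mathbb E[Z;Z>Q(q)].$$
The function $J$ is symmetric about $1/2$ and decreasing on $(0,1/2]$. By the symmetry of $Z$,
$$K(q)-\mu q\le\mathbb E(Z-\mu)^+=m. \tag{3}$$

We use the following *ratio rule*. Let $\varphi_1,\varphi_2$ be positive on $(0,1/2)$, with $\varphi_1/\varphi_2$ monotone. Then $\int_u^{1/2}\varphi_1/\int_u^{1/2}\varphi_2$ is monotone in $u$ in the same direction. So is $\int_0^u\varphi_1/\int_0^u\varphi_2$, if these integrals are finite. Indeed, both ratios are weighted averages of $\varphi_1/\varphi_2$.

Let $Y$ have a positive continuous density. The maximiser $t$ in $G_Y(q)$ is unique. It solves $\mathbb P(Y>t)=q$ if $q<\mathbb P(Y>0)$, and it is $0$ otherwise. At this point $G_Y(q)=\mathbb E[Y;0<Y<t]$. The same statements hold for $H_Y=G_{-Y}$. Concavity gives
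$$g_Y(t)=\min_{0<q\le1}[G_Y(q)+qt],\qquad l_Y(t)=\min_{0<q\le1}[H_Y(q)+qt]. \tag{4}$$

Fix $0<p\le1/2$, and write
$$Y_a=X+a\xi_p,\qquad b=a/2,\qquad z(t)=t-\mu-(\tfrac12-p)a,\qquad \psi(z)=\mathbb P(|Z-z|\le b).$$
The function $\psi$ is even and nonincreasing in $|z|$, and $z(0)<0$. Conditioning on $\xi_p$ gives
$$\mathbb P(Y_a>t)=p\,S(z(t)-b)+(1-p)\,S(z(t)+b), \tag{5}$$
$$D_a(t):=\mathbb E[\xi_p;Y_a>t]=p(1-p)\,\psi(z(t)). \tag{6}$$
Finally, $m(a):=\mathbb EY_a^-$ satisfies $m(0)=m$ and $m'(a)=-\mathbb E[\xi_p;Y_a<0]=D_a(0)$.

### A.2 A Quantile Inequality

The next lemma is the only step in the proof of Proposition 8 that uses $\Omega\ge2$. Its log-concave case uses the monotone hazard rate, as in the theory of dispersive distributions of Lewis and Thompson (1981).

**Lemma 12.** *Suppose that Assumption 5(b) holds and that $\mu\ge m$. Let $0<q<1/2$, and suppose that $\kappa:=1-G_X(q)/m>0$. Then $\kappa\le2q$, and for all $0<r<1$,*
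$$\int_{q-\kappa r/2}^{q+\kappa r/2}J\ \le\ \int_{(1-r)/2}^{(1+r)/2}J. \tag{7}$$

*Proof.* The maximiser in $G_X(q)$ is $t=\mu+Q(q)>0$. Hence
$$\kappa m=-\mathbb E[X;X<t]=K(q)-\mu(1-q). \tag{8}$$
By (3) and $\mu\ge m$, we get $\kappa m\le m-\mu(1-2q)\le2qm$.

*The log-concave case.* The Mills ratio $S/f$ is nonincreasing, so $uJ(u)$ is nondecreasing on $(0,1)$. Therefore $qJ(qs)\le\frac12J(s/2)$ for $0<s<2$. Integrating over $s\in[1-r,1+r]$ gives (7) with $2q$ in place of $\kappa$, which suffices.

*The second case.* Put
$$J_2(u)=[2u(1-u)]^{-3/2},\qquad K_2(u)=[2u(1-u)]^{1/2}.$$
Then $K_2''=-J_2$ and $K_2(0)=K_2'(1/2)=0$, just as for $K$ and $J$. By hypothesis, $J/J_2$ is nondecreasing on $(0,1/2]$. Put also $\theta=\kappa/(2q)\le1$ and $W=\sqrt{8q}\,(1-q)$.

*Step 1: $\theta\le W$.* We may assume that $W<1$. This forces $q<1/3$, because $8q(1-q)^2$ decreases on $[1/3,1/2]$ to the value $1$.

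Two applications of the ratio rule show that $K/K_2$ is nondecreasing on $(0,1/2]$. Since $K_2(1/3)=2/3$, inequality (3) yields
$$K(q)\le\tfrac32K_2(q)K(1/3)\le\tfrac32K_2(q)\,(m+\mu/3).$$
Insert this bound in (8). The coefficient of $\mu$ is $K_2(q)/2-(1-q)\le0$, so we may replace $\mu$ by $m$. We obtain
$$\kappa\le2K_2(q)-(1-q)=\frac{W}{\sqrt{1-q}}-(1-q)\le W(1+q)-W(1-q)=2qW.$$
The last inequality uses $W<1$ and $(1-q)^{-1/2}\le1+q$, which is valid for $q\le1/2$.

*Step 2: (7) holds for $J_2$.* The function $x(s)=(1+s)/(1-q+qs)$ is increasing and concave on $[-1,1]$, with $x(-1)=0$ and $x(1)=2$. For $0\le s<1$, direct substitution gives
$$\frac{q\,[J_2(q-qs)+J_2(q+qs)]}{J_2((1-s)/2)}=\frac{x(s)^{3/2}+x(-s)^{3/2}}{8\sqrt q}\le\frac{\sqrt2\cdot2x(0)}{8\sqrt q}=\frac1W.$$
Moreover, $J_2((1-s)/2)$ is increasing in $s$. Hence
$$\int_{q-\kappa r/2}^{q+\kappa r/2}J_2=\theta\int_0^rq\,[J_2(q-q\theta s)+J_2(q+q\theta s)]\,ds\le\frac\theta W\int_0^rJ_2\Big(\frac{1-s}2\Big)ds.$$
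The last integral equals $\int_{(1-r)/2}^{(1+r)/2}J_2$, and $\theta/W\le1$ by Step 1.

*Step 3: (7) holds for $J$.* Let $I$ and $I'$ be the intervals of integration on the left and right of (7). Every nonempty level set $E=\{J/J_2>\lambda\}$ is an interval centred at $1/2$, and so is $I'$. Up to endpoints, one of them contains the other.

If $E\subseteq I'$, then $\int_{I\cap E}J_2\le\int_EJ_2=\int_{I'\cap E}J_2$. If $I'\subseteq E$, Step 2 gives $\int_{I\cap E}J_2\le\int_IJ_2\le\int_{I'}J_2=\int_{I'\cap E}J_2$. Integrating over $\lambda>0$ proves (7). ∎

### A.3 Proof of Lemma 9

We differentiate with respect to the stake $a>0$. The functions $g_{Y_a}(t)$ and $l_{Y_a}(t)$ are continuously differentiable in $(a,t)$. The maximisers are unique and continuous in $a$, so the envelope theorem applies.

*Part 1.* For $y\ge0$, put $w=y+\mu+(\frac12-p)a$. The density of $-Y_a$ at $y$ is
$$h(y)=(1-p)f(w-b)+pf(w+b).$$
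The conditional mean $T(y)=\mathbb E[-\xi_p\mid Y_a=-y]$ satisfies
$$T(y)h(y)=p(1-p)\,[f(w-b)-f(w+b)]>0.$$
Consequently,
$$\frac{y}{T(y)}=\frac1{2p(1-p)}\Big[\frac yw\cdot\frac{w}{\tau_b(w)}+(1-2p)\,y\Big].$$
By Assumption 5(a), this is nondecreasing in $y$.

If $q\ge\mathbb P(X<0)$, then $H_X(q)=0$ and there is nothing to prove. Let $q<\mathbb P(X<0)$. Since $\partial_a\mathbb P(Y_a<0)=T(0)h(0)>0$, the maximiser $t_a$ in $H_{Y_a}(q)$ is positive for all $a$. We have $\partial_al_{Y_a}(t)=\int_0^tTh$. As $T(y)/y$ is nonincreasing,
$$\partial_a\log H_{Y_a}(q)=\frac{\int_0^{t_a}T(y)h(y)\,dy}{\int_0^{t_a}y\,h(y)\,dy}\ \ge\ \frac{\int_0^\infty T(y)h(y)\,dy}{\int_0^\infty y\,h(y)\,dy}=\partial_a\log m(a).$$
Integrating from $a=0$ proves part 1.

*Part 2.* Now let $t_a$ be the maximiser in $G_{Y_a}(q)$. Then
$$\partial_aG_{Y_a}(q)=\mathbb E[\xi_p;0<Y_a<t_a]=D_a(0)-D_a(t_a). \tag{9}$$
Put $\kappa=1-G_X(q)/m\le1$ and $z=z(t_a)$. We claim that
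$$\psi(z)\ge\kappa\,\psi(z(0)). \tag{10}$$
This is clear if $\kappa\le0$. It is also clear if $z\le0$, because then $z(0)\le z\le0$ and $\psi(z)\ge\psi(z(0))$.

Suppose that $\kappa>0$ and $z>0$. Then $t_a>0$, so $\mathbb P(Y_a>t_a)=q$. Put $\bar q=\frac12[S(z-b)+S(z+b)]$. From (5), $p\le1/2$ and $z>0$, we get $q\le\bar q<1/2$.

Let $d=\psi(z)=S(z-b)-S(z+b)$ and $r=\psi(0)$. The intervals $[z-b,z+b]$ and $[-b,b]$ both have length $2b$. In terms of quantiles, this reads
$$\int_{\bar q-d/2}^{\bar q+d/2}J=2b=\int_{(1-r)/2}^{(1+r)/2}J.$$
For fixed $\delta$, the integral $\int_{s-\delta}^{s+\delta}J$ is nonincreasing in $s\in(\delta,1/2]$. Together with Lemma 12, this gives
$$\int_{\bar q-\kappa r/2}^{\bar q+\kappa r/2}J\ \le\ \int_{q-\kappa r/2}^{q+\kappa r/2}J\ \le\ 2b\ =\ \int_{\bar q-d/2}^{\bar q+d/2}J.$$
Hence $d\ge\kappa r\ge\kappa\psi(z(0))$, which is (10).

By (6), (9) and (10),
$$\partial_aG_{Y_a}(q)\le(1-\kappa)D_a(0)=\frac{G_X(q)}{m}\,m'(a).$$
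Integrating from $a=0$ gives $G_{Y_a}(q)\le G_X(q)\,m(a)/m$. ∎

### A.4 Proof of Proposition 8

First let $e=a\xi_p$ with $p\le1/2$. This is the general form of a two-point variable that is centred and not left-skewed. Put $Y=\sigma X+e$ and $c=\mathbb EY^-/m$.

If $\sigma>0$, Lemma 9 and homogeneity give $G_Y\le G_{cX}$ and $H_Y\ge H_{cX}$. By (4), $cX\succcurlyeq_PY$. The case $\sigma=0$ follows by letting $\sigma\downarrow0$, since $g_Y(t)$, $l_Y(t)$ and $c$ are continuous in $Y\in L^1$. Subadditivity of the negative part gives
$$c\le\sigma+\mathbb Ee^-/m. \tag{11}$$

For a general $e\not\equiv0$, we use the standard decomposition into fair two-point bets (see Pinelis (2009)). Put $M=\mathbb Ee^+=\mathbb Ee^-$. Let $b_+$ and $b_-$ be the quantile functions of the laws on $(0,\infty)$ with cdfs $t\mapsto\mathbb E[e^\pm;e^\pm\le t]/M$. Since $e$ is not left-skewed, $b_+\ge b_-$. For every bounded measurable $\chi$ with $\chi(0)=0$,
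$$\mathbb E\chi(e)=M\int_0^1\Big[\frac{\chi(b_+(s))}{b_+(s)}+\frac{\chi(-b_-(s))}{b_-(s)}\Big]ds.$$
Thus $e$ is a mixture of the null bet and of the fair bets on $\{-b_-(s),b_+(s)\}$. The latter have mixing density $M(1/b_++1/b_-)$ and winning probability $b_-/(b_-+b_+)\le1/2$.

Draw a bet from this mixture, independently of $X$, and let $C$ be the constant $c$ attached to it. The inequalities of Definition 1 are linear in the two laws, so averaging gives $CX\succcurlyeq_P\sigma X+e$. By (11), $\mathbb EC\le\sigma+M/m$. If $e$ is symmetric and $|e|\le\bar e$, then $b_+=b_-\le\bar e$, and (11) gives $C\le\sigma+\bar e/(2m)$. ∎

### A.5 Proof of Theorem 7

Write an element of $\mathbb L$ as $Y=\beta'R+\eta'\alpha+e$, where $e=\eta'\varepsilon$ and $\beta$ absorbs the loadings $B'\eta$. Put $\sigma=(\beta'\Sigma\beta)^{1/2}$. By the Cauchy–Schwarz inequality, $\beta'\bar R\le\sigma\mu$. So, if $\eta'\alpha\le0$,
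$$\mathbb Ev(Y)\le\mathbb Ev(\sigma X+e)\quad\text{for all }v\in V. \tag{12}$$
In particular, $\sup_{\mathbb K}\mathbb Ev=\sup_{c\ge0}\mathbb Ev(cX)$.

*Part 1.* Suppose that $\eta'\alpha\le0$ on $\mathbb H$. By (12) and Proposition 8,
$$\mathbb Ev(Y)\le\mathbb Ev(CX)\le\sup_{c\ge0}\mathbb Ev(cX).$$
If $e$ takes two values, $C$ is constant, and $CX\in\mathbb K$ dominates $Y$.

The converse is a routine first-order argument. Let $\eta\in\mathbb H$ satisfy $\eta'\alpha>0$, and take $v(u)=\min(u,1)$. Since $\mathbb Ev(cX)\le1-cm$, the supremum over $\mathbb K$ is attained at some $c^\star X$. For $s\ge0$, the return $c^\star X+s(\eta'\alpha+e)$ lies in $\mathbb L$. By independence, the right derivative of its expected utility at $s=0$ is $\eta'\alpha\,\mathbb P(c^\star X<1)>0$. Hence spanning fails, and so does spanning by dominance.

*Part 2.* Since $X$ is symmetric about $\mu$, we have $\mathbb E[X;0<X<2\mu]=\mu\pi_0$ and $\mathbb P(X\ge2\mu)=(1-\pi_0)/2$. For $c\ge0$,
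$$\min(cX^+,1)\le cX\,1_{\{0<X<2\mu\}}+1_{\{X\ge2\mu\}},$$
with equality at $c=1/(2\mu)$. Moreover, $\pi_0(\Omega-1)\,\mathbb E(cX)^-=c\mu\pi_0$. Therefore
$$\sup_{Y\in\mathbb K}\mathbb Ev^\star(Y)=(1-\pi_0)/2. \tag{13}$$
This computation is valid for every value of $\Omega$. The hedged anomaly $\varepsilon=A-BR$ lies in $\mathbb L$, and $\mathbb Ev^\star(\varepsilon)=[1-\pi_0(\Omega-1)]/2$. Subtracting (13) gives (2). ∎

## APPENDIX B: Proofs of the Auxiliary Results

### B.1 Proof of Lemma 6

*Case 1.* A positive concave function on $(0,\infty)$ is nondecreasing. So $\phi$ is convex, and (b) holds.

We have $\tau_b=\tanh\zeta$, where $\zeta(w)=\frac12[\phi(w+b)-\phi(w-b)]\ge0$, and
$$2\zeta'(w)=\begin{cases}\phi'(b+w)+\phi'(b-w),&0<w<b,\\ \phi'(w+b)-\phi'(w-b),&w>b.\end{cases}$$
Both expressions are nonincreasing in $w$, by the concavity of $\phi'$. Any jump at $w=b$ is downward. Hence $\zeta$ is concave on $\mathbb R_+$, and so is $\tanh\zeta$. Since $\tau_b(0)=0$, (a) follows.

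*Case 2.* Put $k=(\nu+1)/2>1$ and $s=2bw/(\nu+b^2+w^2)\in(0,1)$. Then $\tau_b(w)=\Lambda(s)$, where $\Lambda(s)=\tanh(k\operatorname{artanh}s)\ge s$. We compute
$$\Lambda'=\frac{k(1-\Lambda^2)}{1-s^2}>0,\qquad \Lambda''=\frac{2k(1-\Lambda^2)(s-k\Lambda)}{(1-s^2)^2}\le0.$$
As $\Lambda(0)=0$, the elasticity of $\Lambda$ lies in $[0,1]$. The elasticity of $s$ with respect to $w$ is at most $1$. Hence so is that of $\tau_b$, which proves (a).

For (b), put $N(u)=f(Q(u))^{2/3}$ and $x=Q(u)$, and use $dx/du=-1/f(x)$. Up to positive constants,
$$N'(u)=x(\nu+x^2)^{(\nu-5)/6},\qquad -N''(u)=(\nu+x^2)^{(2\nu-4)/3}\Big(\nu+\frac{\nu-2}3x^2\Big).$$
For $\nu\ge2$, the function $-N''$ is therefore positive and nonincreasing on $(0,1/2]$. Also $N(0+)=N'(1/2)=0$. Two applications of the ratio rule show that $N(u)/[u(1-u)]$ is nonincreasing, which is (b). ∎

### B.2 Proof of Proposition 10

*Part 1.* For a loss averse $v$, we have $t_1\le t_2$ in (1). By (12), it suffices to show that $\mathbb Ev(\sigma X+e)\le\mathbb Ev(\sigma X)$ for
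$$v(u)=\min(u^+,t_1)-\min(u^-,t_2),\qquad t_1\le t_2.$$
By the decomposition in A.4, scaling and continuity, we may take $\sigma=1$ and $e=a\xi_p$ with $p\le1/2$. Then
$$\partial_a\mathbb Ev(Y_a)=D_a(-t_2)-D_a(t_1),$$
where $D_a(\pm\infty)=0$. Since $z(0)<0$, we have $|z(-t_2)|=t_2+|z(0)|\ge|z(t_1)|$. By (6), the derivative is nonpositive.

*Part 2.* Every $c\ge0$ gives $\mathbb Ev(cX)\le\mathbb P(X>0)$. The stated bound on $p$ exceeds $1/2$, so the bet has expected utility $p-\gamma(1-p)>\mathbb P(X>0)$.

*Part 3.* Here $\mu=m$. Put $q=S(\mu)$, so that $\pi_0=1-2q$. By (3), $\mathbb EZ^+=K(1/2)\le3\mu/2$. As $\nu\downarrow1$, we have $\mathbb EZ^+\to\infty$, while the law of $Z$ converges to the Cauchy law. Hence $\mu\to\infty$ and $q\to0$. Fix $\nu$ such that $q<1/8$.

Let $\varepsilon=\pm1$ with equal probabilities, and put
$$Y=X+a\varepsilon,\qquad t=a+\mu+Q(2q),\qquad v(u)=\min(u^+,t)-(1-2q)u^-.$$
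By (13) and scaling, $\sup_{\mathbb K}\mathbb Ev=qt$. On the other hand,
$$g_Y(t)-qt\ \ge\ \tfrac12\,\mathbb E\min(X+a,t)-qt\ =\ \tfrac12\big[(1-2q)(a+\mu)-K(2q)\big].$$
Also $\mathbb EY^-=(a-\mu)/2+o(1)$ as $a\to\infty$. Since $K(2q)\le K(1/2)\le3\mu/2$,
$$\mathbb Ev(Y)-qt\ge(1-2q)\mu-\tfrac12K(2q)-o(1)\ge\mu\,(\tfrac14-2q)-o(1).$$
This is positive for large $a$. ∎

### B.3 Proof of Proposition 11

An element of $\mathbb L$ has the form $Y=\lambda_1\bar cX+\lambda_2\varepsilon$, with $\lambda_i\ge0$ and $\lambda_1+\lambda_2\le1$.

*Part 1.* Proposition 8 gives $CX\succcurlyeq_PY$ with $C\le\lambda_1\bar c+\lambda_2/(2m)\le\bar c$. Hence $\mathbb K$ spans $\mathbb L$.

Suppose that $cX\succcurlyeq_P\varepsilon$. Then $c>0$, because $g_\varepsilon\not\equiv0$. Comparing the right derivatives of $l_{cX}$ and $l_\varepsilon$ at zero gives $\mathbb P(X<0)\le\mathbb P(\varepsilon<0)$, contrary to the hypothesis.

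*Part 2.* Cash makes the first infimum in $\rho$ nonpositive. For the second, use (9) with $p=1/2$; its derivation does not involve $\Omega$. The derivative is always at most $D_a(0)\le1/4$. It is nonpositive when $q\ge1/2$, because then $z(t_a)\le0$.

For $\lambda_1>0$, write $\varepsilon=2\xi_{1/2}$. By homogeneity and the monotonicity of $G_X$,
$$G_Y(q)\le\lambda_1\bar c\,G_X(q)+\frac{\lambda_2}2\,1_{\{q<1/2\}}\le\Big(\lambda_1\bar c+\frac{\lambda_2}{2G_X(1/2)}\Big)G_X(q)\le\bar c\,G_X(q),$$
since $G_X(1/2)=\mathbb E[X;0<X<\mu]$. By (4), $g_Y\le g_{\bar cX}$, and this extends to $\lambda_1=0$ by continuity. Taking $t=0$ shows that $\rho\ge0$, so $\rho=0$.

Spanning fails by (2). It also fails within the bounded utility class of AST. Indeed, truncating the losses in $v^\star$ at a level $t\ge1$ leaves the utility of the coin unchanged. It raises utility on $\mathbb K$ by at most $\mathbb E(\bar cX+t)^-$, which tends to zero as $t\to\infty$. ∎

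## References

Arvanitis, S., Scaillet, O., and Topaloglou, N. (2020). Spanning analysis of stock market anomalies under Prospect Stochastic Dominance. arXiv:2004.02670. Journal version: *Management Science*, doi:10.1287/mnsc.2023.4953.

Barberis, N., and Huang, M. (2008). Stocks as lotteries: the implications of probability weighting for security prices. *American Economic Review* 98.

Baucells, M., and Heukamp, F. (2006). Stochastic dominance and cumulative prospect theory. *Management Science* 52.

Benartzi, S., and Thaler, R. (1995). Myopic loss aversion and the equity premium puzzle. *Quarterly Journal of Economics* 110.

Bernard, C., and Ghossoub, M. (2010). Static portfolio choice under cumulative prospect theory. *Mathematics and Financial Economics* 2.

Bernardo, A., and Ledoit, O. (2000). Gain, loss, and asset pricing. *Journal of Political Economy* 108.

Birnbaum, Z. W. (1948). On random variables with comparable peakedness. *Annals of Mathematical Statistics* 19.

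Framstad, N. C. (2026). Weighted selection from elliptical distributions: a stochastic representation and an application to portfolio separation. arXiv:2610.11822.

Gibbons, M., Ross, S., and Shanken, J. (1989). A test of the efficiency of a given portfolio. *Econometrica* 57.

He, X. D., and Zhou, X. Y. (2011). Portfolio choice under cumulative prospect theory: an analytical treatment. *Management Science* 57.

Huberman, G., and Kandel, S. (1987). Mean-variance spanning. *Journal of Finance* 42.

Ingersoll, J. (2016). Cumulative prospect theory, aggregation, and pricing. *Critical Finance Review* 5.

Kahneman, D., and Tversky, A. (1979). Prospect theory: an analysis of decision under risk. *Econometrica* 47.

Keating, C., and Shadwick, W. (2002). A universal performance measure. *Journal of Performance Measurement* 6.

Levy, H., De Giorgi, E., and Hens, T. (2012). Two paradigms and Nobel prizes in economics: a contradiction or coexistence? *European Financial Management* 18.

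Levy, H., and Levy, M. (2004). Prospect theory and mean-variance analysis. *Review of Financial Studies* 17.

Levy, H., and Wiener, Z. (1998). Stochastic dominance and prospect dominance with subjective weighting functions. *Journal of Risk and Uncertainty* 16.

Lewis, T., and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *Journal of Applied Probability* 18.

Ogryczak, W., and Ruszczyński, A. (2002). Dual stochastic dominance and related mean-risk models. *SIAM Journal on Optimization* 13.

Pinelis, I. (2009). Optimal two-value zero-mean disintegration of zero-mean random variables. *Electronic Journal of Probability* 14.

Pirvu, T., and Schulze, K. (2012). Multi-stock portfolio optimization under prospect theory. *Mathematics and Financial Economics* 6.

Pomatto, L., Strack, P., and Tamuz, O. (2020). Stochastic dominance under independent noise. *Journal of Political Economy* 128.

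Ross, S. (1978). Mutual fund separation in financial theory: the separating distributions. *Journal of Economic Theory* 17.

van Zwet, W. R. (1964). *Convex Transformations of Random Variables*. Mathematisch Centrum, Amsterdam.

Wakker, P., and Tversky, A. (1993). An axiomatization of cumulative prospect theory. *Journal of Risk and Uncertainty* 7.
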